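\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Rna}{R_{\mathrm{na}}}
\newcommand{\Rad}{R_{\mathrm{ad}}}

\title{Constant Regret in Community Exploration:\\ From Lower Bounds to Optimal Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In repeated community exploration, a learner spreads $K$ visits per round over $m<K$ communities of unknown sizes and is rewarded for the distinct members met in each round. Chen, Huang, Chen and Lui showed that the regret stays bounded if members can be recognized across rounds. Their constant depends on the instance and can be arbitrarily large. We determine how small it can be made. The minimax regret over all sizes and all horizons is finite, and for non-adaptive exploration with $K\le 2m$ it equals
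$(1+o(1))\,(K-m)\max\{\ln\ln m,\ \log_2\ln(K-m)\}$ as $m\to\infty$.
We find its order for every $K$. We also solve the adaptive version for $K\le 2m$, where the term $\log_2\ln(K-m)$ disappears.
\end{abstract}

\section{Introduction}

In this paper, we determine the total price of not knowing the community sizes in community exploration with fixed member identifiers. Imagine that Maria promotes a new product every week. She buys $K$ impressions on $m$ websites and wants them to reach as many different people as possible. She does not know the audience sizes, but she recognizes returning visitors, including those from earlier weeks. Over an unlimited number of weeks, how far must she fall behind a competitor who knows every audience size?

Chen, Huang, Chen and Lui~\cite{chen} introduced this problem and called the setting \emph{full information feedback}. They proved that the regret is bounded in the number of rounds, both when each round's allocation is fixed in advance (non-adaptive) and when it is chosen visit by visit (adaptive). With $s=K-m$, their non-adaptive bound is
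\begin{equation}\label{eq:old}
\bigl(2+2me^2s^2(s+1)^2/\Delta_{\min}^2\bigr)\Delta_{\max},
\end{equation}
where $\Delta_{\min}$ and $\Delta_{\max}$ are the smallest and largest positive reward gaps. This gives no worst-case guarantee. For $m=2$, $K=3$ and sizes $(d,d+1)$, it already exceeds $d^2$.

We show that the dependence on the gaps can be removed, and that what remains is linear in $s$ and at most doubly logarithmic in $m$. There are two separate obstacles. First, when there are many communities, some small ones look large by chance for about $\ln(m/s)$ rounds, and round $t$ of this period costs about $s/t$. Second, a non-adaptive learner who is searching for one very large community can do little more than square the number of visits to it in each round. About $\log_2\ln s$ rounds can be lost in this way. The minimax regret is the \emph{larger} of these two costs, rather than their sum.

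Our contributions are: (a) lower bounds for both obstacles, valid for every learning algorithm; and (b) an efficient algorithm that matches them, including the leading constants, without knowing the horizon or any bound on the sizes.

\section{Problem Definition}

There are $m\ge2$ disjoint communities with sizes $d_1,\dots,d_m\ge1$, and $\mu_i=1/d_i$. Community $i$ has a stream $v_{i,1},v_{i,2},\dots$ of independent uniformly random members, and the streams are independent. The $n$-th visit to community $i$, counted over all rounds, returns $v_{i,n}$. The learner sees which visits returned the same member. Identifiers carry no other information.

Each round has a budget of $K>m$ visits. Its reward is the number of distinct members met \emph{in that round}. We call a visit \emph{extra} if its community has already been visited in the same round. A round that uses its whole budget has at least $s=K-m$ extra visits.

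The benchmarks are the offline optima of~\cite[Theorems 1 and 2]{chen}. A non-adaptive allocation $(k_1,\dots,k_m)$ has expected reward $\sum_i\sum_{j=0}^{k_i-1}(1-\mu_i)^j$. An optimal allocation $k^*$ collects the $K$ largest terms, so $k_i^*\ge1$ for all $i$. An optimal adaptive policy is the greedy policy $\pi^g$, with any tie-breaking. It visits a community maximizing $1-b_i\mu_i$, where $b_i$ is the number of distinct members of community $i$ met in the current round.

The regret $\Reg(T)$ is $T$ times the expected reward of the relevant benchmark, minus the learner's expected reward in $T$ rounds. We study
\[
\inf_{\text{learner}}\ \sup_{d_1,\dots,d_m}\ \sup_{T}\ \Reg(T),
\]
which we denote by $\Rna$ in the non-adaptive version and by $\Rad$ in the adaptive version. Learners may be randomized. Our bounds are expressed through
\[
L=1+\ln\frac Ks,\qquad A=\ln L,\qquad B=\log_2\Bigl(1+\frac{\ln s}{1+\ln(K/m)}\Bigr).
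\]
We have $A\ge1/2$ if $s\le m$, and $B\ge1/2$ if $s>m$. The letter $C$ denotes an absolute constant, which may change from line to line.

\section{Lower Bounds for Community Exploration}

All of our hard instances hide a \emph{giant}, that is, a community so large that the benchmark meets a new member on almost every visit. The other communities are decoys.

\subsection{Lower Bound for the Non-adaptive Version}

\begin{theorem}\label{thm:lna}
For all $K>m\ge2$,
\[
\Rna\ \ge\ s\cdot\max\bigl\{\tfrac12,\ A-C,\ B-\log_2\ln(B+3)-C\bigr\}.
\]
\end{theorem}

\noindent\textbf{Proof sketch.} We explain the last term. After $n$ visits, the giant is hard to tell from a decoy of size $n^2$. We can plant nearly $s/n^2$ such decoys while keeping their total population well below $s$. The giant then receives little more than an $n^2/s$ share of the extra visits in the next round. We plant one family of decoys for each step of the iteration $n\mapsto n^2$. Until $n$ approaches $s$, almost all extra visits are wasted. The full proof is in Appendix~\ref{app:lower}.

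\subsection{Lower Bound for the Adaptive Version}

An adaptive learner can leave a decoy at its first collision, which defeats the construction above. The other obstacle affects both versions.

\begin{theorem}\label{thm:lad}
For all $K>m\ge2$ we have $\Rad\ge s(A-C)$. If $K\le2m$, then also $\Rad\ge s/4$.
\end{theorem}

\noindent\textbf{Proof sketch.} Take $T$ of order $\ln(m/s)$, and draw each decoy size $d\le T$ with probability proportional to $d!/(8T)^d$. A community that has been visited $t$ times is then unlikely to have many more than $t$ members, even if it has shown no collision. So an extra visit in round $t$ collides with probability at least about $1/t$. In Appendix~\ref{app:lower} we show that testing communities in the hope of finding a better one does not pay for itself. Summing over $t$ gives about $s\ln T$.

\section{Online Learning with Optimal Constant Regret}

Every community is visited in every round, so optimism is not needed to force exploration. Our algorithm instead allocates according to \emph{under}estimates of the sizes.

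Fix a community and drop its index. Let $c(n)$ be the number of distinct members among $v_1,\dots,v_n$. We always have $\mu\le1/c(n)$. This bound certifies only $n$ members after $n$ visits, so we combine it with a capture--recapture bound that can certify nearly $n^2$. From now on, $N$ ranges over $\{1,2,4,\dots\}$, and $I_N$ is the set of integers in $[2N,4N)$. Define
\[
Y_N=\bigl|\{n\in(N,2N]: v_n\in\{v_1,\dots,v_N\}\}\bigr|,\qquad
u_N(\ell)=\frac{(\sqrt{Y_N}+\sqrt{2\ell})^2}{N\,c(N)},\qquad \ell_N=6\ln(2N).
\]
Our estimate after $n$ visits is $\bar\mu(1)=1$ and
\begin{equation}\label{eq:est}
\bar\mu(n)=\min\{1/c(n),\ u_N(\ell)\}\qquad(n\in I_N).
\end{equation}
Here $\ell=\ell_N$ if the community was already \emph{marked} when its $(N+1)$-th visit was made, and $\ell=\ell_N+L$ otherwise. Algorithm~\ref{alg} assigns the marks. The term $L$ pays for a union bound over all communities. Marked communities are few enough to do without it.

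\begin{algorithm}[ht]
\caption{Pessimistic capture--recapture}\label{alg}
\begin{algorithmic}[1]
\Statex $n_i$: visits to community $i$ so far. $b_i$: its distinct members met in the current round.
\For{$t=1,2,\dots$}
\If{the version is non-adaptive}
\State Permanently mark the $\min\{s,m\}$ communities with the largest $c_i(n_i)$
\If{$t=1$} split the budget as evenly as possible into $k_1,\dots,k_m$
\Else{} start from $k_i=1$ for all $i$, and $s$ times increment a $k_i$ maximizing $(1-\bar\mu_i(n_i))^{k_i}$
\EndIf
\State Visit each community $i$ exactly $k_i$ times
\Else\Comment{no community is ever marked}
\State Visit every community once
\State Repeat $s$ times: visit a community maximizing $1-b_i\bar\mu_i(n_i)$, and update $b_i$ and $n_i$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Regret Bound for the Non-adaptive Version}

\begin{theorem}\label{thm:una}
For all sizes and all $T$, the non-adaptive version of Algorithm~\ref{alg} satisfies
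$\Reg(T)\le s(\max\{A,B\}+C)$.
\end{theorem}

\noindent\textbf{Proof sketch.} Pessimism lets us charge the regret to the $s$ extra visits of the optimal allocation. Consider one of them, and suppose that its community stays unmarked until $c$ of its members are known. The unmarked period costs about $\ln\min\{c,L\}$. Afterwards only about $B$ rounds are expensive, because each of them nearly squares the number of visits. Moreover, $s$ other communities are known to have at least $c$ members, so each expensive round costs at most $1/c$. The total $\ln\min\{c,L\}+B/c$ is at most $\max\{A,B\}+1$. The full proof is in Appendices~\ref{app:est} and~\ref{app:na}.

\subsection{Regret Bound for the Adaptive Version}

\begin{theorem}\label{thm:uad}
For all sizes and all $T$, the adaptive version of Algorithm~\ref{alg} satisfies $\Reg(T)\le s(A+C)$.
\end{theorem}

The estimates are now refreshed within a round, which removes the term $B$. The proof is in Appendix~\ref{app:ad}. Together, the four theorems give the following.

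\begin{corollary}
For all $K>m\ge2$, we have $\Rna=\Theta(s\max\{A,B\})$. Moreover, $\Rna=(1+o(1))\,s\max\{A,B\}$ whenever $\max\{A,B\}\to\infty$. For $K\le2m$, we have $\Rad=\Theta(sA)$ and $|\Rad-sA|\le Cs$.
\end{corollary}

\noindent\textbf{Discussion.} The table lists some cases, for fixed $\alpha\in(0,1)$ and $m\to\infty$.
\begin{center}
\begin{tabular}{lll}
\toprule
Budget & $\Rna$ & $\Rad$\\
\midrule
$K=m+1$ & $\ln\ln m+O(1)$ & $\ln\ln m+O(1)$\\
$K=m+\lceil m^\alpha\rceil$ & $(1+o(1))\,s\log_2\ln m$ & $(1+o(1))\,s\ln\ln m$\\
$K=2m$ & $(1+o(1))\,m\log_2\ln m$ & $\Theta(m)$\\
$K\ge m^{1+\alpha}$ & $\Theta(K)$ & $O(K)$\\
\bottomrule
\end{tabular}
\end{center}
Thus~\eqref{eq:old} can always be replaced by $s(\log_2\ln m+C)$. In the second and third rows, no algorithm improves on this by a constant factor. For $K\le2m$, the dominant obstacle changes at $\ln s\approx(\ln m)^{\ln2}$.

\section{Related Work}

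The closest work is~\cite{chen}, from which we take the model and the two offline optima. Its Theorems 4 and 6 are the gap-dependent constant bounds. Later work extends the model to random walks on layered networks~\cite{mulane} and improves the dependence of combinatorial bandit bounds on the batch size~\cite{batchsize}. Those regret bounds grow with $T$. Bubeck, Ernst and Garivier~\cite{bubeck} study a more general discovery problem in one long adaptive round, with regret of order $\sqrt{mK\log K}$ in our notation. Jain et al.~\cite{jain} study identification of the largest community. They show that counting distinct members outperforms counting pairwise collisions, and their bounds are instance-dependent error exponents. We know of no earlier regret bound for our setting that is uniform in both the sizes and the horizon, and of no earlier lower bound on the constant.

Several of our tools are borrowed. The statistic $Y_N$ is classical capture--recapture~\cite{seber}. Lattimore, Crammer and Szepesv\'ari~\cite{lattimore} allocate a resource using lower confidence bounds on unknown cut-offs. The fact that pessimism pays only for uncertainty about the optimal action is familiar from offline reinforcement learning~\cite{jin}. Repeated squaring produces doubly logarithmic round counts in parallel maximum finding~\cite{valiant}, and similar counts arise in batched bandits~\cite{perchet}. The proof of Theorem~\ref{thm:lad} separates the communities by pricing the budget constraint, as in Whittle's relaxation~\cite{whittle}.

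\section{Future Work}

We have found the optimal constant regret of community exploration with fixed identifiers, for all budgets in the non-adaptive version and for $K\le2m$ in the adaptive version. We do not claim that Theorem~\ref{thm:uad} is tight when $K\gg m$. Our non-adaptive bounds differ by at most $s(\log_2\ln(B+3)+C)$, so the second-order term remains to be determined. It would also be interesting to find the weakest assumption on non-uniform meeting probabilities that still allows a bound free of the sizes and the horizon.

\appendix
\bigskip
\noindent{\large\bfseries Supplementary Materials}

\section{Proofs of the Lower Bounds}\label{app:lower}

Theorems~\ref{thm:lna} and~\ref{thm:lad} follow from Lemmas~\ref{lem:first}--\ref{lem:harm}. In each lemma we draw the sizes at random and bound the average regret. We may therefore fix the learner's random seed. We also assume that the learner uses its whole budget, since adding visits and ignoring their outcomes cannot lower the reward.

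\subsection{Basics}

The \emph{loss} of a round is $K$ minus its reward. For horizon $T$, a giant has size $G=TK^2$ unless stated otherwise. The expected loss of either benchmark in one round is at most $s$. If a giant is present, it is at most $K^2/G=1/T$.

A given pattern of equalities among $n$ visits, with $c$ distinct members, has probability $P_d(n,c)=(d)_c/d^n$ in a community of size $d$. Here $(d)_c=d(d-1)\cdots(d-c+1)$. The probability of a history consistent with the learner is the product of these factors over the communities. For $c\le D\le G$ we have $P_G(n,c)\le G^{c-n}\le D^{c-n}$, so
\begin{equation}\label{eq:lr}
P_G(n,c)/P_D(n,c)\le D^c/(D)_c .
\end{equation}
We write $y_{i,t}$ for the number of extra visits to community $i$ in round $t$.

\subsection{The first round}

\begin{lemma}\label{lem:first}
$\Rna\ge s/2$. If $s\le m$, then $\Rad\ge s/4$.
\end{lemma}
\begin{proof}
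Take $T=1$. Give a uniformly random community size $G$, give all others size $1$, and let $G\to\infty$. The benchmark's loss tends to $0$, and every extra visit to a singleton is lost. A non-adaptive learner therefore loses at least $(1-1/m)s\ge s/2$ on average.

An adaptive learner behaves as on the all-singleton instance until its first extra visit to the giant. So its first $r$ extra visits all miss the giant with probability at least $1-r/m$. Its average loss is at least $\sum_{r=1}^s(1-r/m)\ge s/4$.
\end{proof}

\subsection{Decoys of repeatedly squared sizes}

\begin{lemma}\label{lem:square}
$\Rna\ge s(B-\log_2\ln(B+3)-C)$.
\end{lemma}
\begin{proof}
We may assume that $B$ exceeds a large constant. Let $T=\lfloor B-1-\log_2(1+\ln(6B^5))\rfloor\ge2$. It suffices to force regret $(T-4)s$ in $T$ rounds.

\emph{The instance.} Put $\nu_1=\lceil K/m\rceil$ and $\nu_{t+1}=6T^5\nu_t^2$. With $\kappa=1+\ln(K/m)\ge\ln\nu_1$, we have
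\[
\ln(6T^5\nu_{T+1})=2^T\ln(6T^5\nu_1)\le2^T\kappa\,(1+\ln(6B^5))\le\kappa2^{B-1}\le\kappa(2^B-1)=\ln s.
\]
Hence $\nu_{T+1}\le s$. Let the distribution $p$ give mass $s/(mT^2\nu_t^2)\le T^{-2}$ to the size $\nu_t^2$, for $t=1,\dots,T$, and the remaining mass to size $1$. Under $\Pr_0$, all sizes are independent with law $p$. The law $\Pr_i$ is the same, except that community $i$ is a giant. Our instance is drawn from $\Pr_I$ with $I$ uniform. The quantity $W=\sum_{i\ne I}(d_i-1)$ satisfies $\E W\le s/T$.

Let $S_t=\sum_iy_{i,t}\ge s$ and $f_{i,t}=y_{i,t}/S_t$. Round $t$ visits $K-S_t$ communities, so its reward is at most $K-S_t+y_{I,t}+W$. The total loss is therefore at least
\begin{equation}\label{eq:loss}
\sum_{t=1}^TS_t(1-f_{I,t})-TW.
\end{equation}

\emph{The giant's share.} Let $n_{i,t}$ be the number of visits to community $i$ before round $t$. If $D=\nu_t^2$ and $c\le\nu_t$, then $(D)_c/D^c\ge1-\binom c2/D\ge1/2$. By~\eqref{eq:lr}, a history of the first $t-1$ rounds with $n_{i,t}\le\nu_t$ is at most $2/p(\nu_t^2)$ times as likely under $\Pr_i$ as under $\Pr_0$. The learner is non-adaptive, so this history determines $f_{i,t}$. Hence
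\[
\E\bigl[f_{I,t}\one\{n_{I,t}\le\nu_t\}\bigr]\le\frac{2}{m\,p(\nu_t^2)}\,\E_0\sum_if_{i,t}=\frac{2T^2\nu_t^2}{s}.
\]
By Markov's inequality and a union bound, the following holds for all $t\le T$ with probability at least $1-1/T$:
\begin{equation}\label{eq:share}
n_{I,t}\le\nu_t\quad\Longrightarrow\quad f_{I,t}\le\frac{2T^4\nu_t^2}{s}=\frac{\nu_{t+1}}{3Ts}\le\frac1{3T}.
\end{equation}

\emph{The loss.} Suppose that~\eqref{eq:share} holds for all $t\le T$. We have $n_{I,1}=0$. If $n_{I,t}\le\nu_t$ and $S_t\le2Ts$, then $n_{I,t+1}\le\nu_t+1+4T^5\nu_t^2\le\nu_{t+1}$. Thus $f_{I,t}\le1/(3T)$ up to and including the first round with $S_t>2Ts$, or in all $T$ rounds if there is no such round. In both cases the sum in~\eqref{eq:loss} is at least $(T-1)s$.

That sum is always nonnegative, so the expected loss is at least $(1-1/T)(T-1)s-s\ge(T-3)s$. The benchmark loses at most $1\le s$ in total.
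\end{proof}

\subsection{Decoys that look large by chance}

\begin{lemma}\label{lem:harm}
Both $\Rna$ and $\Rad$ are at least $s(A-C)$.
\end{lemma}
\begin{proof}
Let $T=\lfloor\frac15\ln(m/s)\rfloor$. We may assume that $T$ exceeds a large constant, because otherwise $A\le C$. Then $A\le\ln T+C$. We bound the loss of an adaptive learner, which also covers non-adaptive learners.

\emph{The instance.} The sizes are independent. Each community is a giant with probability $\rho=T/m\le1/2$. Otherwise its size has law $p(d)\propto d!/(8T)^d$ on $\{1,\dots,T\}$. These weights sum to at most $1$, so $p(T)\ge(8e)^{-T}$. There is no giant with probability at most $e^{-T}$. Hence either benchmark loses at most $1+sTe^{-T}\le2s$ in total.

\emph{Prices.} Let $z_t=t+\lceil t^2/T\rceil\le2t$ and $\lambda_t=1/(z_t+a\sqrt t)$ for $t\le T$. Here $a\ge1$ is an absolute constant such that $\sum_{j>a}9j^82^{-j}\le1/36$. The prices $\lambda_t$ decrease, satisfy $\lambda_t\le1/t$, and have sum
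\[
\sum_{t=1}^T\lambda_t\ge\sum_{t=1}^T\Bigl(\frac1t-\frac{t^2/T+1+a\sqrt t}{t^2}\Bigr)\ge\ln T-C.
\]
Let $x_{i,t}$ count the visits to community $i$ in round $t$ that return a member already met in that round. Set
\[
Z_i=\sum_{t=1}^T\bigl(x_{i,t}-\lambda_t\min\{y_{i,t},s\}\bigr).
\]
Since $\sum_i\min\{y_{i,t},s\}\ge s$, the total loss is at least $s\sum_t\lambda_t+\sum_iZ_i$. It remains to prove that $\E Z_i\ge0$.

If community $i$ never gets an extra visit, then $Z_i=0$. Otherwise, condition on the history just before the outcome of its first extra visit, made in round $\tau$ say. So far it has had $n\le\tau$ visits, with $c\le\tau$ distinct members. Let $q$ be the posterior law of its size $d$.

\emph{The posterior.} For $z_\tau<d\le T$,
\[
\frac{q(d)}{q(d-1)}=\frac d{8T}\cdot\frac d{d-c}\Bigl(\frac{d-1}d\Bigr)^n\le\frac{d^2}{8T(d-\tau)}\le\frac12.
\]
The last step uses $d-\tau\ge\tau^2/T$ if $d\le2\tau$, and $d-\tau\ge d/2$ otherwise. Thus $q(z_\tau+j)\le2^{-j}q(z_\tau)$ whenever $z_\tau+j\le T$. Next, apply~\eqref{eq:lr} with $D=T$, and use $T^c/(T)_c\le T^T/T!\le e^T$ and $m\ge se^{5T}$. This gives
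\[
q(G)\le\frac{q(G)}{q(T)}\le2\rho\,(8e)^Te^T\le\frac{2T}{s}e^{-T/2}.
\]
In particular, $q(\{1,\dots,z_\tau\})\ge(1-q(G))/2\ge1/3$.

\emph{The value for each size.} Now condition on $d$ as well. Each extra visit returns a member already met in its round with conditional probability at least $1/d$. So $\E x_{i,t}\ge\E y_{i,t}/d$ for $t\ge\tau$, and earlier rounds contribute nothing to $Z_i$.
\begin{itemize}
\item If $d\le1/\lambda_\tau$, every round contributes a nonnegative expectation, and round $\tau$ contributes at least $1/d-\lambda_\tau$. For $d\le z_\tau$ this is at least $1/(z_\tau(z_\tau+1))\ge1/(6\tau^2)$.
\item If $1/\lambda_\tau<d\le T$, the rounds $t\ge d$ contribute nonnegative expectations. Each earlier round contributes at least $-d$, because $x_{i,t}\ge y_{i,t}-d$. The total is at least $-d^2$.
\item If $d=G$, then $Z_i\ge-sT$.
\end{itemize}
Averaging over $q$, the conditional expectation of $Z_i$ is at least
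\[
\frac1{18\tau^2}-\sum_{j>a\sqrt\tau}(2\tau+j)^22^{-j}-2T^2e^{-T/2}.
\]
In the sum we have $\tau\le j^2$, so $\tau^2(2\tau+j)^2\le9j^8$ and the sum is at most $1/(36\tau^2)$. The last term is at most $1/(36T^2)$ for large $T$. Hence $\E Z_i\ge0$.
\end{proof}

\section{Properties of the Estimator}\label{app:est}

Fix one community, of size $d=1/\mu$. Let $h(n)=1/c(n)-\mu$, which is nonnegative and non-increasing. Define
\[
\varepsilon_N=\bigl(\min\{1/c(2N),u_N(\ell_N)\}-\mu\bigr)_+ ,
\]
and define $\varepsilon'_N$ in the same way with $\ell_N+L$ in place of $\ell_N$. Then $\varepsilon_N\le\varepsilon'_N\le h(2N)$. We always have $\bar\mu(n)-\mu\le h(n)$. For $n\in I_N$ we have $\bar\mu(n)-\mu\le\varepsilon'_N$, and also $\bar\mu(n)-\mu\le\varepsilon_N$ if~\eqref{eq:est} uses $\ell=\ell_N$. The variables $h(n)$, $\varepsilon_N$ and $\varepsilon_N'$ depend only on the stream and not on the algorithm.

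\begin{lemma}[Distinct counts]\label{lem:count}
We have $\E h(n)\le1/n$, $\ \sum_{N>d/4}N\,\E h(2N)\le C$, and $\E\sup_nn\,h(n)\le C$.
\end{lemma}
\begin{proof}
We may assume $d\ge2$. Fix $n$, and let $F(d)$ be the value of $\E[1/c(n)]$ for size $d$. Write $h(n)=(d-c(n))/(d\,c(n))$ as a sum over the unseen members. By symmetry,
\[
\E h(n)=F(d)-1/d=(1-1/d)^nF(d-1).
\]
Since $F(1)=1$, induction gives $d^nF(d)=\sum_{j=1}^dj^{n-1}$. Therefore $\E h(n)=d^{-n}\sum_{j=1}^{d-1}j^{n-1}\le1/n$. Applying this bound to $F(d-1)$ gives $\E h(n)\le e^{-n/d}(1/n+2/d)$. The second claim follows by summing over powers of two.

The supremum of $nh(n)$ over $n>d$ is at most $\sum_{N>d/4}4Nh(2N)$. For $4\le n\le d$ and $j=\lfloor n/4\rfloor$,
\[
\Pr(c(n)\le n/4)\le\binom dj(j/d)^n\le e^j(j/d)^{n-j}\le e^{n/4}4^{-3n/4}\le e^{-n/2}.
\]
Hence $\E\sup_{n\le d}nh(n)\le4+\sum_nne^{-n/2}$.
\end{proof}

Define the thresholds
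\[
w_N=\begin{cases}\max\{4N,\ N^2/\ell_N^3\}&\text{if }N\le\sqrt d,\\ \max\{4N,\ N^{5/4}\}&\text{if }\sqrt d<N\le d^{8/7},\\ s&\text{if }N>d^{8/7}.\end{cases}
\]

\begin{lemma}[Capture--recapture]\label{lem:cr}
\leavevmode
\begin{enumerate}
\item[(a)] $\Pr(u_N(\ell)<\mu\mid v_1,\dots,v_N)\le e^{-\ell}$.
\item[(b)] $\sum_NN\,\E\varepsilon_N\le C$ and $\sum_{N\ge L/4}N\,\E\varepsilon'_N\le C$.
\item[(c)] $\sum_N\E\min\{1,w_N\varepsilon_N\}\le C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given $v_1,\dots,v_N$, the variable $Y_N$ is binomial with mean $M=Nc(N)\mu$. If $u_N(\ell)<\mu$, then $2\ell<M$ and $Y_N<(\sqrt M-\sqrt{2\ell})^2\le M-\sqrt{2\ell M}$. The Chernoff bound $\Pr(Y_N\le M-x)\le e^{-x^2/(2M)}$ proves (a).

Under the same conditioning, $\E(Y_N-M)_+\le\sqrt M$ and $\E\sqrt{Y_N}\le\sqrt M$. For $\ell\ge1$, the conditional mean of $(u_N(\ell)-\mu)_+$ is thus at most $(4\sqrt{\ell M}+2\ell)/(Nc(N))$. Lemma~\ref{lem:count} gives $\E[1/c(N)]\le1/N+\mu$. By Jensen's inequality,
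\begin{equation}\label{eq:width}
\E(u_N(\ell)-\mu)_+\le4\sqrt{\frac{\ell\mu(1/N+\mu)}N}+\frac{2\ell(1/N+\mu)}N .
\end{equation}
For $N\le d$, the right side multiplied by $N$ is at most $6\sqrt{\ell/N}+4\ell/N$. This has a bounded sum over all $N$ when $\ell=\ell_N$, and over $N\ge L/4$ when $\ell=\ell_N+L$. The terms with $N>d$ are covered by Lemma~\ref{lem:count}. This proves (b).

In (c), the terms with $w_N=4N$ are covered by (b). For $N\le\sqrt d$, inequality~\eqref{eq:width} gives $\E\varepsilon_N\le10\ell_N/N^2$, and $\sum_N\ell_N^{-2}$ converges. For $N\le d^{8/7}$ it gives $\E\varepsilon_N\le10\ell_NN^{-11/8}$, and $\sum_N\ell_NN^{-1/8}$ converges. For $N>d^{8/7}$,
\[
\Pr(\varepsilon_N>0)\le\Pr(c(2N)<d)\le de^{-2N/d}\le Ne^{-2N^{1/8}},
\]
which is also summable.
\end{proof}

\section{Regret Analysis for the Non-adaptive Problem}\label{app:na}

We prove Theorem~\ref{thm:una}. Round $1$ has regret at most $s$ and visits every community at least $\lfloor K/m\rfloor$ times. In the rest of this section, $t\ge2$. Community $i$ has $n_{i,t}$ visits before round $t$ and $k_{i,t}\ge1$ visits during it.

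\subsection{Reduction to one community}

For $j\ge1$, the \emph{unit} $(i,j)$ stands for the $(j+1)$-th visit to community $i$ in a round. Its gain is $(1-\mu_i)^j$, and its estimated gain is $(1-\bar\mu_i(n_{i,t}))^j$. The algorithm selects $s$ units with the largest estimated gains. Let $\theta_t$ be the smallest estimated gain among them, and put
\[
\gamma_{i,t}=\one\{k_{i,t}\le s\}\bigl((1-\mu_i)^{k_{i,t}}-\theta_t\bigr)_+ .
\]

\begin{lemma}\label{lem:reduce}
$\Reg(T)\le\sum_i(k_i^*-1)\,\E\sum_{t\ge2}\gamma_{i,t}+Cs$.
\end{lemma}
\begin{proof}
Both $k^*$ and the algorithm select $s$ units. The regret of round $t$ is therefore the sum of $(\text{gain}-\theta_t)$ over the units selected only by $k^*$, plus the sum of $(\theta_t-\text{gain})$ over those selected only by the algorithm. The units of the first kind in community $i$ have $k_{i,t}\le j\le k_i^*-1\le s$. They contribute at most $(k_i^*-1)\gamma_{i,t}$.

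A unit of the second kind contributes at most its estimated gain minus its gain. This is positive only if $\bar\mu_i<\mu_i$. In that case $n_{i,t}\in I_N$ for some $N$, and $\bar\mu_i=u_N(\ell)\ge N^{-2}$. The whole community then contributes at most $\sum_{j\ge1}(1-\bar\mu_i)^j\le N^2$. At most $2N$ rounds have $n_{i,t}\in I_N$.

The choice of $\ell$ for the pair $(i,N)$ is determined by $v_{i,1},\dots,v_{i,N}$ and the other streams, so Lemma~\ref{lem:cr}(a) applies conditionally on this choice. The $(N+1)$-th visit to any community occurs by round $N+1$, so at most $s(N+1)$ communities use $\ell=\ell_N$. The expected number of communities with $u_N(\ell)<\mu_i$ is thus at most
\[
\bigl(s(N+1)+me^{-L}\bigr)e^{-\ell_N}\le s(N+2)(2N)^{-6}.
\]
Multiplying by $2N^3$ and summing over $N$ gives at most $Cs$.
\end{proof}

\subsection{The cost of one community}

Fix a community and drop its index. Call round $t$ \emph{long} if $n_t\in I_N$ and $w_N<k_t\le s$ for some $N$.

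\begin{lemma}\label{lem:long}
In every run there are at most $B+C$ long rounds.
\end{lemma}
\begin{proof}
A long round has $N\le d^{8/7}$ and $n_t<4N<k_t\le s$, so it at least doubles $n_t$. Write $x_t=\ln n_t$. At most $C$ long rounds have $x_t<50$, and we discard them.

Suppose that $N\le\sqrt d$. Since $n_t/4<N\le n_t/2$, we have $w_N\ge n_t^2/(16x_t)^3$, and so $x_{t+1}\ge2x_t-3\ln(16x_t)$. On $[50,\infty)$ the function $\varphi(x)=x-3\ln(32x)$ is increasing and lies between $x/2$ and $x$. Moreover,
\[
\varphi(x_{t+1})\ge2x_t-3\ln(16x_t)-3\ln(64x_t)=2\varphi(x_t).
\]
In each such round,
\[
\tfrac14(1+\ln(K/m))\le\max\{25,\tfrac12\ln\lfloor K/m\rfloor\}\le\varphi(x_t)\le\ln s .
\]
Hence there are at most $B+3$ of these rounds.

Suppose instead that $\sqrt d<N\le d^{8/7}$. Then $x_{t+1}\ge\frac54(x_t-\ln4)\ge1.2\,x_t$. Also $x_t$ lies between $\ln(2\sqrt d)$ and $\ln(4d^{8/7})$, whose ratio is at most $16/7$. There are at most five of these rounds.
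\end{proof}

\begin{lemma}\label{lem:unit}
$\E\sum_{t\ge2}\gamma_t\le\max\{A,B\}+C$.
\end{lemma}
\begin{proof}
The community's unit with $j=k_t$ is not selected, so $\theta_t\ge(1-\bar\mu(n_t))^{k_t}$. Therefore
\begin{equation}\label{eq:lin}
\gamma_t\le\min\{1,\ k_t(\bar\mu(n_t)-\mu)_+\}.
\end{equation}
Call round $t$ \emph{unmarked} if the community is still unmarked after that round's marking step. In this case $s$ other communities have each shown at least $c(n_t)$ distinct members. Their units with $j=1$ have estimated gain at least $1-1/c(n_t)$ from then on. Hence
\begin{equation}\label{eq:cap}
\gamma_{t'}\le h(n_t)\le1/c(n_t)\qquad\text{for every unmarked round $t$ and all }t'\ge t.
\end{equation}
Let $c_*$ be the largest value of $c(n_t)$ over the unmarked rounds $t\ge2$, with $c_*=1$ if there are none. If there is a marked round $t\ge2$, let $\nu\ge1$ be the value of $n_t$ in the first one. We divide the rounds into four classes.

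\emph{Unmarked rounds with $n_t\le L$.} Given the past, $h(n_t)$ is the expectation of $\one\{c(n_t+1)>c(n_t)\}/c(n_t)$. The rounds of this class in which the indicator equals $1$ have different values of $c(n_t)$, all at most $\min\{c_*,L\}$. By~\eqref{eq:cap}, the class costs at most $1+\E\ln\min\{c_*,L\}$ in expectation.

\emph{Unmarked rounds with $n_t>L$.} Here $n_t\in I_N$ for some $N\ge L/4$. For a fixed $N$, all these rounds except the last have $\sum k_t\le2N$. They cost at most $2N\varepsilon'_N$ by~\eqref{eq:lin}, and the last costs at most $h(2N)$ by~\eqref{eq:cap}. Lemmas~\ref{lem:count} and~\ref{lem:cr}(b) bound the expected total by $C$.

\emph{Marked rounds with $n_t<4\nu$.} All of them except the last have $\sum k_t\le3\nu$. By~\eqref{eq:lin}, the class costs at most $3\nu h(\nu)+1$. Its expectation is at most $C$ by Lemma~\ref{lem:count}.

\emph{Marked rounds with $n_t\ge4\nu$.} Here $n_t\in I_N$ with $N>\nu$, so the estimate uses $\ell=\ell_N$. For a fixed $N$, all these rounds except the last cost at most $2N\varepsilon_N$ together. The last costs at most $\min\{1,w_N\varepsilon_N\}$ unless it is long, because $\gamma_t=0$ when $k_t>s$. These bounds have expected sum at most $C$ by Lemma~\ref{lem:cr}. Each long round of this class costs at most $1/c_*$, by~\eqref{eq:cap} or, if there is no unmarked round, by~\eqref{eq:lin}. By Lemma~\ref{lem:long}, the long rounds cost at most $B/c_*+C$.

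Altogether,
\[
\E\sum_{t\ge2}\gamma_t\le\E\bigl[\ln\min\{c_*,L\}+B/c_*\bigr]+C.
\]
If $c_*\ge B$, the bracket is at most $A+1$. If $c_*<B$, it is at most $B$, since $\ln c+B/c$ decreases on $[1,B]$.
\end{proof}

Since $\sum_i(k_i^*-1)=s$, Lemmas~\ref{lem:reduce} and~\ref{lem:unit} prove Theorem~\ref{thm:una}.

\section{Regret Analysis for the Adaptive Problem}\label{app:ad}

We prove Theorem~\ref{thm:uad}. The \emph{state} of a community is the pair $(b,n)$, where $b$ counts its distinct members in the current round and $n$ counts its visits over all rounds. In this section we define
\[
\gamma_{i,t}=\max\frac{b\,(\bar\mu_i(n)-\mu_i)_+}{1-b\mu_i},
\]
where the maximum is over the states of community $i$ in round $t$ with $1\le b<d_i$. An empty maximum is $0$.

\subsection{Reduction to one community}

\begin{lemma}\label{lem:reduce2}
There are deterministic numbers $U_i\ge0$ with $\sum_iU_i\le s$ such that $\Reg(T)\le\sum_iU_i\,\E\sum_t\gamma_{i,t}+Cs$.
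\end{lemma}
\begin{proof}
Fix a round $t$, and delete from each stream the entries read in earlier rounds. A remaining entry of stream $i$ has \emph{level} $(i,j)$ if the remaining entries before it contain exactly $j$ distinct members. Its \emph{gain} is then $1-j\mu_i$. The expected reward of any policy is the expected sum of the gains of the entries that it reads.

Run $\pi^g$, with ties broken by index, on the same streams as the algorithm. After one visit to each community, $\pi^g$ works through the levels $(i,j)$ with $1\le j<d_i$ in a fixed order. It spends at least one visit on each level. So its extra visits of positive gain lie in the first $s$ levels of this order. Let $U_i$ be the number of those levels that belong to community $i$.

Let $\theta_i$ be the smallest value of $1-b_i\bar\mu_i(n_i)$ just before one of the algorithm's $s$ extra visits in this round. It is nonnegative, because $b_i\le c_i(n_i)$. Match the entries read only by $\pi^g$ with those read only by the algorithm. The partner of an entry of stream $i$ was chosen with estimated gain at least $\theta_i$. Its true gain is also at least $\theta_i$, unless its community had $\bar\mu<\mu$ at that time. Each such exception costs at most $1$. By Lemma~\ref{lem:cr}(a), the expected number of exceptions over all rounds is at most $\sum_N2Nm\,e^{-\ell_N-L}\le Cs$.

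It remains to sum $(1-j\mu_i-\theta_i)_+$ over the entries of the first $s$ levels that the algorithm does not read in this round. Condition on its observations up to the end of the round. Level $(i,j)$ has no unread entry if $j$ is below the final value of $b_i$. Otherwise it has $1/(1-j\mu_i)$ unread entries in expectation. In the latter case, the state $(b,n)$ attaining $\theta_i$ has $1\le b\le j<d_i$. The level then contributes at most
\[
\Bigl(1-\frac{\theta_i}{1-j\mu_i}\Bigr)_+\le\Bigl(1-\frac{1-b\bar\mu_i(n)}{1-b\mu_i}\Bigr)_+\le\gamma_{i,t}.\qedhere
\]
\end{proof}

\subsection{The cost of one community}

\begin{lemma}\label{lem:unit2}
For every community $i$, $\E\sum_t\gamma_{i,t}\le A+C$.
\end{lemma}
\begin{proof}
Drop the index $i$, and assume $d\ge2$. Let $(b_t,n_t)$ now denote a state attaining $\gamma_t$. At least $b_t$ of these $n_t$ visits belong to round $t$, so the intervals $(n_t-b_t,n_t]$ are disjoint.

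\emph{Rounds with $b_t\le d/2$.} Since $1/(1-x)\le1+2x$ on $[0,1/2]$,
\[
\gamma_t\le b_t(\bar\mu(n_t)-\mu)_++\min\{1,2n_t\mu\}\,b_th(n_t).
\]
By disjointness and the monotonicity of $h$, the first terms sum to at most
\[
\sum_{n\le L}h(n)+\sum_{N\ge L/4}4N\varepsilon'_N .
\]
This has expectation at most $\ln L+C$ by Lemmas~\ref{lem:count} and~\ref{lem:cr}(b). The second terms sum to at most $1+\sum_N\min\{1,8N\mu\}\,4Nh(2N)$. For $N\le d/4$, the summand has expectation at most $16N/d$. The remaining summands are covered by Lemma~\ref{lem:count}. So the second terms contribute at most $C$.

\emph{Rounds with $b_t>d/2$.} In any state with $1\le b<d$, we have $b\le c(n)$ and
\[
\frac{b\,h(n)}{1-b\mu}=\frac b{c(n)}\cdot\frac{d-c(n)}{d-b}\le X:=\frac{d-c(n)}{d-b}\le1.
\]
Here $X$ is the fraction of never-seen members among those not yet met in the round. A visit either leaves the latter set unchanged or removes a uniformly random element from it. So if we continue the round along the stream and stop at $b=d-1$, then $X$ is a martingale. If it starts at $x$, the maximal inequality bounds its expected supremum by $\int_0^1\min\{1,x/y\}\,dy\le2\sqrt x$.

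A state with $b>d/2$ needs at least $q=\lceil d/2\rceil$ visits in the round. Consider the $r$-th round in which the community receives at least $q$ visits, if there is one. Just after its $q$-th visit, which is a stopping time, we have $n\ge rq$ and $d-b\ge\lfloor d/2\rfloor\ge d/3$. At that time $X\le3(1-\mu c(rq))$, and this bound has mean $3(1-\mu)^{rq}\le3e^{-r/2}$. By Jensen's inequality, the rounds with $b_t>d/2$ contribute at most $\sum_{r\ge1}2\sqrt{3e^{-r/2}}\le C$.
\end{proof}

Lemmas~\ref{lem:reduce2} and~\ref{lem:unit2} prove Theorem~\ref{thm:uad}.

\end{document}
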